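\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\la}{\lambda_{\mathcal{A}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Reg}{Reg}

\title{An Unknown Prior Costs Bounded Regret in Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

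\begin{document}
\maketitle

\begin{abstract}
Bayesian bandit algorithms need a prior, and existing bounds on the cost of not knowing it grow with the horizon $T$. We prove that for smooth priors this cost is bounded. In every linear bandit with Gaussian noise and bounded, fixed or i.i.d.\ action sets, and at every horizon, one policy is Bayes-optimal up to an additive constant simultaneously for all mixtures of Gaussians with covariances bounded below and a bounded second moment. The constant is polynomial in the problem parameters and does not depend on $T$, although the Bayes regret itself may be of order $\sqrt T$. The proof simulates a better informed learner exactly, using a bounded expected number of exploration rounds. We also show that near-optimality for one prior transfers to nearby priors. For $N$ instances drawn from an unknown Gaussian prior, we obtain $\tilde O(\sqrt N)$ regret relative to the Bayes-optimal policy, where $\tilde O(\sqrt{NT})$ was known relative to policies with forced exploration. Lower bounds show that the dependence on $N$ and on the width of the prior is of the right order.
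\end{abstract}

\section{INTRODUCTION}

A Bayesian bandit algorithm starts from a prior on the reward parameter, and that prior is usually a guess. Metalearning replaces the guess with experience. The learner meets $N$ instances of duration $T$, drawn from one unknown prior, and is compared with a learner who was given the prior. For linear bandits with a Gaussian prior of unknown mean and covariance, the best guarantee that we know of is due to \citet{peleg}. A prior error of size $\varepsilon$ multiplies the regret by $1+\tilde O(\varepsilon)$, and learning the prior costs $\tilde O(\sqrt{NT})$ in total. Both learners must open every instance with a block of random actions, and the removal of this block was posed as an open problem.

Behind these results lies a basic question: how much is knowledge of the prior worth? A multiplicative bound allows it to be a fixed fraction of the regret, and hence of order $\sqrt T$. We show that for smooth priors it is worth a bounded number of rounds. The comparison is with the Bayes-optimal policy, but the proof needs no description of that policy or of the growth of its regret.

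Our contributions are as follows.
\begin{itemize}
\item In a single instance, with no past data, one policy is within an additive constant of Bayes-optimal over a nonparametric class of priors (Theorem~\ref{thm:universal}). The constant does not depend on $T$, even logarithmically.
\item A policy that is optimal for a Gaussian prior with error $\varepsilon$ loses $O(\varepsilon\log T)$ when this quantity is small (Theorem~\ref{thm:gauss}). For an arbitrary prior perturbed by a smooth positive density, the loss has no dependence on $T$ (Theorem~\ref{thm:smooth}).
\item Metalearning a Gaussian prior costs $\tilde O(\sqrt N)$ for every law of the action sets, with no forced exploration in the comparator (Theorem~\ref{thm:meta}). The rate $\sqrt N$ is necessary at every horizon. For long horizons, the cost averaged over priors is polylogarithmic.
\item The main tool is an \emph{exact alignment} procedure (Lemma~\ref{lem:align}). It runs any algorithm as if a hidden mixture component had been revealed, at a bounded cost.
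\end{itemize}
Exact alignment is an explicit algorithm. The guarantees relative to the Bayes-optimal policy are statistical, and we do not claim that they can be attained in polynomial time.

\section{PRELIMINARIES AND SETTING}

Matrices are written in bold. We use $\norm{\cdot}$ for Euclidean norms, and $\norm{\cdot}_F$ and $\norm{\cdot}_{\rm op}$ for the Frobenius and operator norms. We set
\[
\ell=\ln(3T),\qquad L=\ln(3NT),
\]
and $\tilde O$ hides logarithmic factors.

\subsection{Setting and Assumptions}

In each instance a vector $\theta\in\R^d$ is drawn independently from a prior $P$. In round $t=1,\dots,T$ the learner sees a nonempty compact set $\A_t$, chooses $A_t\in\A_t$, and receives $x_t=A_t^\top\theta+\xi_t$ with independent noise $\xi_t\sim\N(0,1)$. The sets lie in the unit ball. They are i.i.d.\ with a known law and independent of $\theta$ and of the noise. A fixed action set is a special case. The unit noise level and unit radius are choices of scale. We write $\V_t=\sum_{s\le t}A_sA_s^\top$.

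\begin{assumption}\label{as:actions}
There is a possibly randomized rule for choosing $A\in\A_t$ with $\E[AA^\top]\succeq\la\I$, where $\la>0$.
\end{assumption}

A round in which this rule is used is called \emph{exploratory}. The assumption only names a constant. It always holds after restricting to the smallest subspace that almost surely contains $\A_t$.

\begin{assumption}\label{as:prior}
The prior belongs to
\[
\cP(\lambda,m)=\bigl\{P=G*\N(0,\lambda\I):\ G\text{ is a probability measure on }\R^d,\ \E_P\norm\theta^2\le m^2\bigr\},
\]
where $\lambda,m>0$ are known.
\end{assumption}

Thus $\theta\sim\N_\zeta:=\N(\zeta,\lambda\I)$ for a hidden \emph{center} $\zeta\sim G$. Subject to the moment bound, the class contains every mixture, finite or not, of Gaussians with covariances at least $\lambda\I$. For metalearning we use the Gaussian priors $P_\varphi=\N(\mu,\bS)$ indexed by the compact convex set
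\[
\Phi=\{\varphi=(\mu,\bS):\ \bS\succeq2\lambda\I,\ \norm\mu^2+\tr\bS\le m^2\},
\qquad
\norm\varphi^2:=\frac{\norm\mu^2}{\lambda}+\frac{\norm\bS_F^2}{\lambda^2}.
\]
The letter $C$ denotes a constant that may change from line to line and is bounded by a polynomial in $d$, $m$, $1/\lambda$ and $1/\la$. It never depends on $T$ or $N$.

\subsection{Policies and Regret Definition}

A policy $\pi$ is any randomized, history-dependent rule for a single instance. Its regret is
\[
R_T(\pi,\theta)=\E\Bigl[\sum_{t=1}^T\Bigl(\max_{A\in\A_t}A^\top\theta-A_t^\top\theta\Bigr)\Bigm|\theta\Bigr].
\]
Every summand lies in $[0,2\norm\theta]$. We define the Bayes regret, the optimal Bayes regret and the \emph{relative regret} by
\[
R_T(\pi,P)=\int R_T(\pi,\theta)\,dP,\qquad
R_T^*(P)=\inf_\pi R_T(\pi,P),\qquad
\Delta_T(\pi,P)=R_T(\pi,P)-R_T^*(P).
\]
A bound on $\Delta_T$ is a bound relative to every algorithm that knows the prior, including Thompson Sampling (TS) and Information Directed Sampling, with or without forced exploration.

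\section{SINGLE INSTANCE REGRET}\label{sec:single}

Our bounds are expressed through the price of one noisy look at $\theta$. Exploratory rounds can produce an exact sample from $\N(\theta,v\I)$, which we call a \emph{measurement of variance $v$}. By Lemma~\ref{lem:measure}, its expected duration is at most
\[
\rho(v)=\frac{1}{\la}\Bigl(\frac4v+20\ln(2d)\Bigr).
\]
We define two constants, neither of which depends on $T$:
\[
c=5m\,\rho\Bigl(\frac{\lambda}{64d^2}\Bigr),\qquad c_1=2m\,\rho(\lambda)\le c.
\]

\begin{theorem}\label{thm:universal}
For every $T$ there is a policy $\pi$ such that
\[
R_T(\pi,P)\ \le\ R_T^*(P)+2c\qquad\text{for all }P\in\cP(\lambda,m).
\]
\end{theorem}

The policy depends on $T$, $\lambda$, $m$ and the law of the action sets, but not on $P$. When the action set is the unit ball and $m=1$, we have $\la=1/d$ and $c=O(d^3/\lambda)$. The next result shows that some smoothness of the prior is needed for a bound free of $T$. With the largest admissible $T$, it also shows that such a bound must be $\Omega(d/\lambda)$ when $\lambda\le0.003/d$.

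\begin{proposition}\label{prop:lower1}
Let the action set be the unit ball, $d\ge2$, and $d^2\le T\le(0.003/\lambda)^2$. Every policy has $\Delta_T(\pi,P)\ge0.003\,d\sqrt T$ for some $P\in\cP(\lambda,1)$.
\end{proposition}

When the prior is approximately known, the constant shrinks in proportion to the error. The following two theorems apply to an arbitrary policy, which is run without modification.

\begin{theorem}\label{thm:gauss}
Let $\varphi,\varphi'\in\Phi$, $\varepsilon=\norm{\varphi-\varphi'}$ and $\kappa=(3T)^{6\varepsilon}$. Every policy satisfies
\[
\Delta_T(\pi,P_\varphi)\le\kappa\,\Delta_T(\pi,P_{\varphi'})+2c_1(\kappa-\kappa^{-1}).
\]
In particular, if $\varepsilon\le1/(6\ell)$, then $\Delta_T(\pi,P_\varphi)\le3\Delta_T(\pi,P_{\varphi'})+30c_1\ell\varepsilon$.
\end{theorem}

An optimal policy for an estimated prior therefore loses $O(\varepsilon\log T)$, whereas a multiplicative bound gives $\varepsilon\sqrt T$ in the worst case. No forced exploration or covariance widening is needed.

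For $2<\beta\le3$, let $\norm f_{C^\beta}$ be the maximum of the suprema of the absolute partial derivatives of $f$ of orders $0,1,2$ and the $(\beta-2)$-H\"older constants of its second partial derivatives.

\begin{theorem}\label{thm:smooth}
Let $Q$ be any prior with $\E_Q\norm\theta\le m$. Let $dP=f\,dQ$, where $f:\R^d\to\R$ has $f_0=\inf f>0$ and $\delta=\norm{f-1}_{C^\beta}<\infty$ for some $2<\beta\le3$. For every $T$ and every policy,
\[
\Delta_T(\pi,P)\le(1+C_{d,\beta}\,\delta)\,\Delta_T(\pi,Q)+C_{d,\beta}\,\frac m\la\,\delta\Bigl(1+\frac{\delta}{f_0}\Bigr),
\]
where $C_{d,\beta}$ depends only on $d$ and $\beta$.
\end{theorem}

Theorem~\ref{thm:smooth} does not use Assumption~\ref{as:prior}. The prior $Q$ may be singular, since only the ratio of the two priors has to be smooth.

\paragraph{Proof sketch}
We compare the learner with an oracle that is told the center $\zeta$. This oracle is at least as good as any policy that knows $P$. Suppose that a learner who knows $G$ could generate $\zeta'$ from the conditional law
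\begin{equation}\label{eq:target}
G(d\zeta\mid\theta)\ \propto\ G(d\zeta)\exp\bigl(-\norm{\theta-\zeta}^2/(2\lambda)\bigr).
\end{equation}
Then $(\theta,\zeta')$ would have the law of $(\theta,\zeta)$, and following the oracle's policy for $\zeta'$ would give exactly the oracle's Bayes regret.

The difficulty is that $\theta$ is unknown. Substituting an estimate in \eqref{eq:target} leaves an error in total variation, and the resulting loss can grow with the horizon. So the sample must be exact. When $G$ is Gaussian, one measurement suffices. For general $G$ we use the following procedure.

\begin{algorithm}[Align$(G)$]\label{alg:align}
Set $\gamma=1/(8d)$ and $v=\lambda\gamma^2$.
\begin{enumerate}
\item Take a measurement $Y$ of variance $v$.
\item Draw $\zeta'$ from $q_Y(d\zeta)\propto G(d\zeta)\exp\bigl(-(1-\gamma)\norm{\zeta-Y}^2/(2\lambda)\bigr)$.
\item Take a fresh measurement $Y'$ of variance $v$. With probability
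\[
\exp\Bigl(-\frac{\norm{Y'-(1-\gamma)Y-\gamma\zeta'}^2}{2\lambda\gamma(1-\gamma)}\Bigr)
\]
output $\zeta'$. Otherwise keep $Y$ and return to step 2.
\end{enumerate}
\end{algorithm}

\begin{lemma}[Exact alignment]\label{lem:align}
For every $\theta$, Align$(G)$ stops almost surely and its output has law $G(\cdot\mid\theta)$. Let $P=G*\N(0,\lambda\I)\in\cP(\lambda,m)$, and let $(\pi_\zeta)$ be a measurable family of policies. The policy $\pi$ that runs Align$(G)$ and then starts $\pi_{\zeta'}$ with an empty history satisfies, for every $T$,
\[
R_T(\pi,P)\le\int R_T(\pi_\zeta,\N_\zeta)\,G(d\zeta)+c .
\]
\end{lemma}

A mixture of priors from $\cP(\lambda,m)$ is again in $\cP(\lambda,m)$, so Theorem~\ref{thm:universal} follows by a minimax argument. For Theorem~\ref{thm:gauss}, the regret relative to the oracle is a nonnegative function of $\zeta$, and for a near-optimal policy its mean is bounded. A change of measure then multiplies a constant instead of the whole regret. Theorem~\ref{thm:smooth} uses measurements of geometrically decreasing variances. The proofs are in Appendices~\ref{app:align} and~\ref{app:single}.

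Lemma~\ref{lem:align} can also be used directly. Let $P=\sum_jw_j\N(\mu_j,\bS_j)$ with $\bS_j\succeq\lambda\I$. Run Align, draw $j$ from its conditional law given the center $\zeta'$, and run TS with the $j$th prior. Every step is a closed-form Gaussian mixture computation. The Bayes regret exceeds that of TS with the true component by at most $c$, whatever the number of components.

\section{MBO ALGORITHM}\label{sec:alg}

We now turn to $N$ instances drawn from an unknown $P_\varphi$ with $\varphi\in\Phi$. Theorem~\ref{thm:gauss} suggests acting optimally for the current estimate of the prior. We call this scheme Meta Bayes-Optimal (MBO). It must estimate $\varphi$ from adaptively collected data, because a fixed amount of extra exploration in every instance can cost order $N$.

At the end of an instance we compute
\[
\hat\theta=(\I/\lambda+\V_T)^{-1}\sum_{t\le T}A_tx_t,\qquad S(\hat\theta)=(\hat\theta,\hat\theta\hat\theta^\top).
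\]
The statistic $S(\hat\theta)$ is a biased estimate of the first two moments of the prior. Its bias is determined by the policy and the prior, so we match its average to
\[
F_\pi(\varphi)=\E_{\pi,P_\varphi}S(\hat\theta),
\]
as in the method of simulated moments \citep{mcfadden}. The constants $T_1$ and $C_r$ below are fixed in Appendices~\ref{app:est} and~\ref{app:meta}.

\begin{algorithm}[MBO, for $T\ge T_1$]\label{alg:mbo}
Choose any $\varphi_0\in\Phi$ and set $r_0=\infty$. For $k=0,1,\dots$, until the instances run out:
\begin{enumerate}
\item If $r_k>1/(6\ell)$, let $\pi_k$ be the policy of Theorem~\ref{thm:universal}. Otherwise let $\pi_k$ be a policy with $\Delta_T(\pi_k,P_{\varphi_k})\le1/N$.
\item Run $\pi_k$ on the next $2^k$ instances, and let $\bar S_k$ be the average of $S(\hat\theta)$ over them.
\item Let $\varphi_{k+1}$ minimize $\norm{F_{\pi_k}(\cdot)-\bar S_k}$ over $\Phi_k=\{\varphi'\in\Phi:\norm{\varphi'-\varphi_k}\le r_k\}$, and set $r_{k+1}=C_rL2^{-k/2}$.
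\end{enumerate}
\end{algorithm}

After $O(L^4)$ instances, the algorithm only plays near-optimally for its estimate. When $T<T_1$, an optimal policy may reveal too little about the prior. In that case MBO treats the choice of policy as a linear bandit across instances (Appendix~\ref{app:short}).

\section{MBO REGRET}\label{sec:regret}

The analysis combines the single instance bounds with the fact that, over a long enough horizon, near-optimal policies identify the prior. We call the action law \emph{invariant} if orthogonal transformations of $\R^d$ preserve it. Examples are a centered ball, and any number of i.i.d.\ actions from a radial density.

\begin{lemma}\label{lem:ident}
There is $T_1\ge1$, depending only on $d,m,\lambda,\la$, with the following property. If $T\ge T_1$ and $\Delta_T(\pi,P_\varphi)\le5c+3$ for all $\varphi$ in a convex set $\Phi'\subseteq\Phi$, then
\[
\norm{\varphi-\varphi'}\le C\norm{F_\pi(\varphi)-F_\pi(\varphi')}\qquad\text{for all }\varphi,\varphi'\in\Phi'.
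\]
For invariant action laws, $T_1$ can be taken polynomial in $d,m,1/\lambda,1/\la$.
\end{lemma}

Let $\Reg_{N,T}(\varphi)$ be a learner's expected total regret over the $N$ instances, minus $NR_T^*(P_\varphi)$.

\begin{theorem}\label{thm:meta}
For all $N$ and $T$, MBO satisfies
\[
\sup_{\varphi\in\Phi}\Reg_{N,T}(\varphi)\le C\,T_1\sqrt N\,\ln^2(3NT).
\]
If $T\ge T_1$ and $\varphi$ is drawn from any distribution on $\Phi$ with a bounded Lebesgue density, then
\[
\E_\varphi\Reg_{N,T}(\varphi)\le C'\ln^5(3NT),
\]
where $C'$ depends only on $d,m,\lambda,\la$ and the density bound.
\end{theorem}

The second bound is in the hierarchical Bayesian model, and the algorithm need not know the hyper-prior. The first bound has the optimal dependence on $N$ and $T$, up to logarithms.

\begin{proposition}\label{prop:lower2}
Let the action set be the unit ball and $m^2\ge2(d+1)\lambda$. For all $N$ and $T$, every learner has $\Reg_{N,T}(\varphi)\ge\sqrt{\lambda N}/(4d^{3/2})$ for some $\varphi\in\Phi$.
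\end{proposition}

If forced exploration is kept, our single instance bounds can be combined directly with the estimator of \citet{peleg}.

\begin{corollary}\label{cor:forced}
Under the assumptions of \citet{peleg}, let $\Pi_\tau$ be the set of policies that act uniformly at random in the first $\tau$ rounds, with their choice of $\tau$. There is a learner whose total regret exceeds that of the best policy in $\Pi_\tau$ for the true prior by $\tilde O(c_1d\sqrt N+cd^2)$. The hidden factors include their eigenvalue bounds.
\end{corollary}

\begin{table}[ht]
\centering\small
\caption{Relative regret over $N$ instances. The first three rows are as reported by \citet{peleg}. Powers of $d$ follow their convention, with eigenvalue bounds fixed and $m^2=O(d)$.}
\smallskip
\begin{tabular}{llll}
\toprule
 & \textbf{SETTING} & \textbf{COMPARATOR} & \textbf{RELATIVE REGRET}\\
\midrule
\citet{kveton} & $K$ arms & TS & $\tilde O(K\sqrt N\,T^2)$\\
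\citet{bastani} & pricing & TS, forced exploration & $\tilde O(d^4\sqrt N\,T^{3/2})$\\
\citet{peleg} & restricted actions & TS, forced exploration & $\tilde O(d^{5/2}\sqrt{NT}+d^4\sqrt T)$\\
Corollary~\ref{cor:forced} & as above & best policy in $\Pi_\tau$ & $\tilde O(d^{3/2}\sqrt N+d^{9/2})$\\
Theorem~\ref{thm:meta} & any action law & Bayes-optimal & $\tilde O(\sqrt N)$ for fixed $d$\\
\bottomrule
\end{tabular}
\end{table}

\section{RELATED WORK}

The closest works are \citet{bastani} and \citet{peleg}, from which we take the idea of alignment. They use the randomness of an exploration phase to match two Gaussian posteriors in the analysis. The likelihood ratio of this matching multiplies the remaining regret, and this is the source of their dependence on $T$. We carry out the alignment as an algorithm, so the two laws agree exactly and only the exploration is paid for. \citet{zhou} extend prior alignment to finite-horizon MDPs. \citet{kveton} and \citet{basu} learn the mean of a Gaussian prior with known covariance, and \citet{hong} analyze TS with a mixture prior. Their bounds on the price of learning the prior grow polynomially in $T$. \citet{simchowitz} bound the effect of a total variation error $\varepsilon$ on TS and related algorithms by $\tilde O(\varepsilon T^2)$.

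For finitely many arms, \citet{lai} gave prior-free rules whose Bayes regret is optimal up to a factor $1+o(1)$, and \citet{atsidakou} proved finite-time bounds of matching order. \citet{zhu} show that the prior enters the regret upper bound of linear TS through an additive term, up to logarithms. That result concerns a correctly specified prior and does not compare with the optimal policy. \citet{sellke} show that TS makes at most twice the optimal expected number of mistakes. We know of no earlier bound for linear bandits on the additive gap to the Bayes-optimal policy of an unknown prior that is uniform in $T$. In sequential testing, \citet{lorden} bounded the gap to the Bayes risk by the cost of a fixed number of observations. Minimax arguments over priors appear in \citet{buening}.

Simulating one experiment with another in order to compare their values goes back to \citet{blackwell}. Exact simulation from samples of an unknown law is the subject of Bernoulli factories \citep{keane}, which \citet{dughmi} used for exact reductions in mechanism design. The expansion behind Theorem~\ref{thm:smooth} is a Gaussian counterpart of the link between smoothness and simulation time in \citet{holtz}. The law \eqref{eq:target} is the restricted Gaussian oracle of \citet{lee}, for which \citet{chen} and \citet{vence} give high-accuracy and exact samplers. In those works $\theta$ is known and $G$ is accessed through queries. Here $G$ is known and $\theta$ is seen only through noise.

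\section{CONCLUSIONS}

Knowing a smooth prior in a linear bandit is worth a bounded amount of regret, and learning a Gaussian prior across $N$ instances costs $\tilde O(\sqrt N)$ relative to the Bayes-optimal policy. This removes the forced exploration from the comparator of \citet{peleg}, as well as their restriction on the action distribution.

The main limitation is computational. Theorem~\ref{thm:universal} uses a minimax argument and MBO uses a planner for a known prior. We make no claim about TS run with an estimated prior. For action laws that are not invariant, our bound on $T_1$ is exponential in the parameters. It remains open whether the constant for the ball is closer to $d/\lambda$ or to $d^3/\lambda$, whether the logarithm in Theorem~\ref{thm:gauss} is needed, and whether Theorem~\ref{thm:smooth} holds for some $\beta\le2$.

\appendix

\section{EXACT ALIGNMENT}\label{app:align}

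Several policies below explore for a random time and then start another policy from scratch. To analyze them, we extend the instance beyond round $T$, so that the exploration ends and the second policy runs for $T$ full rounds. Regret increments are nonnegative, so this can only increase the regret. Given $\theta$, the action sets and noise after the exploration are independent of the past and have their original law. The regret is therefore at most that of the exploration plus the $T$-round regret of the second policy.

\subsection{Measurements}

\begin{lemma}\label{lem:measure}
For every $v>0$, exploratory rounds can produce $Y$ with conditional law $\N(\theta,v\I)$ given $\theta$ and the past. The number of rounds is independent of $\theta$ and the past, and has mean at most $\rho(v)$.
\end{lemma}

\begin{proof}
Play blocks of $k=\lceil(2/v+8\ln(2d))/\la\rceil$ exploratory rounds, until the Gram matrix $\V$ of a block satisfies $\V\succeq\I/v$. By Lemma~\ref{lem:chernoff}, each block succeeds with probability at least $1/2$. The expected number of rounds is thus at most $2k$, and $2k\le\rho(v)$ because $\la\le1$. The stopping rule uses only the actions. Given the actions, the least squares estimate from the last block therefore has law $\N(\theta,\V^{-1})$. Adding independent $\N(0,v\I-\V^{-1})$ noise gives $Y$.
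\end{proof}

\subsection{Proof of Lemma~\ref{lem:align}}

\paragraph{The output law}
Put $W=(1-\gamma)(\theta-Y)+\gamma(\theta-\zeta)$. Since $v+\lambda\gamma(1-\gamma)=\lambda\gamma$, integrating over $Y'\sim\N(\theta,v\I)$ shows that a proposal $\zeta$ is accepted with probability
\[
\alpha(\theta,Y,\zeta)=(1-\gamma)^{d/2}\exp\bigl(-\norm W^2/(2\lambda\gamma)\bigr).
\]
Expanding the square gives
\[
\norm W^2+\gamma(1-\gamma)\norm{\zeta-Y}^2=\gamma\norm{\theta-\zeta}^2+(1-\gamma)\norm{\theta-Y}^2 .
\]
Divide by $2\lambda\gamma$ and note that the last term does not involve $\zeta$. As measures in $\zeta$, we obtain
\begin{equation}\label{eq:reject}
\alpha(\theta,Y,\zeta)\,q_Y(d\zeta)=\bar\alpha(\theta,Y)\,G(d\zeta\mid\theta),
\qquad \bar\alpha(\theta,Y)=\int\alpha\,dq_Y>0 .
\end{equation}
Given $(\theta,Y)$, the trials are i.i.d.\ with success probability $\bar\alpha$. So the procedure stops almost surely, and by \eqref{eq:reject} its output has law $G(\cdot\mid\theta)$ for every $Y$.

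\paragraph{The cost}
By \eqref{eq:reject}, $1/\bar\alpha=\int\alpha^{-1}G(d\zeta\mid\theta)$. Now let $\zeta\sim G$, $\theta\sim\N_\zeta$ and $Y\sim\N(\theta,v\I)$. Then $1/\bar\alpha=\E[\alpha^{-1}\mid\theta,Y]$. The increments $\theta-\zeta$ and $\theta-Y$ are independent centered Gaussians. Hence, whatever $G$ is, $W\sim\N(0,s\I)$ with
\[
s=(1-\gamma)^2v+\gamma^2\lambda\le2\lambda\gamma^2 .
\]
It follows that
\[
\E\,\bar\alpha^{-2}
\underset{(a)}{\le}\E\,\alpha^{-2}
\underset{(b)}{=}(1-\gamma)^{-d}\Bigl(1-\frac{2s}{\lambda\gamma}\Bigr)^{-d/2}
\le(1-\gamma)^{-d}(1-4\gamma)^{-d/2}
\underset{(c)}{\le}\frac87\sqrt2<2,
\]
where $(a)$ is Jensen's inequality, $(b)$ is a Gaussian integral, and $(c)$ uses $(1-x)^d\ge1-dx$.

The duration of a measurement is independent of $\theta$ and of the decision to take it. Given $(\theta,Y)$, the expected number of measurements is $1+1/\bar\alpha$. By the Cauchy--Schwarz inequality, the expected regret of Align is at most
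\[
2\rho(v)\,\E\bigl[\norm\theta(1+1/\bar\alpha)\bigr]\le2(1+\sqrt2)\,m\rho(v)\le c .
\]
Finally, $(\theta,\zeta')$ has the law of $(\theta,\zeta)$, so $\E R_T(\pi_{\zeta'},\theta)=\int R_T(\pi_\zeta,\N_\zeta)\,G(d\zeta)$. \qed

\subsection{The Value of Knowing the Center}

For priors with densities $p$ and $q$, every policy satisfies
\begin{equation}\label{eq:lip}
|R_T(\pi,P)-R_T(\pi,Q)|\le2T\int\norm\theta\,|p(\theta)-q(\theta)|\,d\theta .
\end{equation}
The same bound holds for $R_T^*$. In particular, the oracle's regret $b(\zeta)=R_T^*(\N_\zeta)$ is continuous in $\zeta$. By \eqref{eq:lip}, policies that are optimal up to a given tolerance can be chosen constant on the cells of a countable Borel partition of the parameters $\zeta$ or $\varphi$. We use such choices throughout.

\begin{lemma}\label{lem:value}
For $P=G*\N(0,\lambda\I)\in\cP(\lambda,m)$,
\[
0\le R_T^*(P)-\int b\,dG\le c .
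\]
If $G$ is Gaussian, $c$ can be replaced by $c_1$.
\end{lemma}

\begin{proof}
Every policy has $R_T(\pi,P)=\int R_T(\pi,\N_\zeta)\,dG\ge\int b\,dG$. For the upper bound, apply Lemma~\ref{lem:align} to near-optimal policies $\pi_\zeta$ and let the tolerance tend to zero.

Now let $P=\N(\mu,\bS)$ and $\bK=\I-\lambda\bS^{-1}$, so that $0\preceq\bK\preceq\I$. Then
\[
G(\cdot\mid\theta)=\N\bigl(\mu+\bK(\theta-\mu),\lambda\bK\bigr).
\]
Take one measurement $Y$ of variance $\lambda$, and add independent $\N(0,\lambda(\bK-\bK^2))$ noise to $\mu+\bK(Y-\mu)$. The result has law $G(\cdot\mid\theta)$. Using it in place of Align costs at most $2m\rho(\lambda)=c_1$.
\end{proof}

\section{SINGLE INSTANCE REGRET PROOFS}\label{app:single}

\subsection{Proof of Theorem~\ref{thm:universal}}

The densities in $\cP(\lambda,m)$ are uniformly bounded and uniformly Lipschitz, and they satisfy $\int_{\norm\theta>K}\norm\theta\,p\le m^2/K$. By the Arzel\`a--Ascoli theorem, the class is totally bounded in the distance $\int\norm\theta|p-q|$. Choose a $c/(8T)$-net $P_1,\dots,P_k$ in the class, with mixing measures $G_i$.

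For a probability vector $w$, the prior $\bar P=\sum_iw_iP_i$ belongs to $\cP(\lambda,m)$ and has mixing measure $\bar G=\sum_iw_iG_i$. Therefore
\begin{equation}\label{eq:mix}
\inf_\pi\sum_iw_i\Delta_T(\pi,P_i)
=R_T^*(\bar P)-\sum_iw_iR_T^*(P_i)
\underset{(a)}{\le}R_T^*(\bar P)-\int b\,d\bar G
\underset{(b)}{\le}c,
\end{equation}
where $(a)$ and $(b)$ are the two inequalities of Lemma~\ref{lem:value}.

The set of vectors $(\Delta_T(\pi,P_i))_{i\le k}$ is convex, since policies may be randomized. Suppose that it missed the open orthant $\{x:\max_ix_i<3c/2\}$. A separating hyperplane would then give a probability vector $w$ for which the left side of \eqref{eq:mix} is at least $3c/2$, a contradiction. So some $\pi$ has $\Delta_T(\pi,P_i)<3c/2$ for all $i$. By \eqref{eq:lip}, passing from the net to an arbitrary $P$ adds at most $4T\cdot c/(8T)=c/2$. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

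For $\varphi=(\mu,\bS)\in\Phi$, let $G_\varphi=\N(\mu,\bS-\lambda\I)$. Its covariance is at least $\lambda\I$. Define
\[
g_\pi(\zeta)=R_T(\pi,\N_\zeta)-b(\zeta)+c_1,\qquad
u_\pi(\varphi)=\int g_\pi\,dG_\varphi,\qquad
u_*(\varphi)=\inf_\pi u_\pi(\varphi).
\]
The function $g_\pi$ does not depend on $\varphi$, and $g_\pi\ge c_1$. By Lemma~\ref{lem:value},
\begin{equation}\label{eq:u}
\Delta_T(\pi,P_\varphi)=u_\pi(\varphi)-u_*(\varphi),\qquad c_1\le u_*(\varphi)\le2c_1 .
\end{equation}
Also $g_\pi(\zeta)\le2T\,\E[\norm\theta\mid\zeta]+c_1$. Since $c_1\ge2m$, this gives
\[
\norm{g_\pi}_{L^2(G_\varphi)}\le2Tm+c_1\le3T\,u_\pi(\varphi).
\]
Apply Lemma~\ref{lem:deriv}(ii) along the segment from $\varphi'$ to $\varphi$, which lies in $\Phi$. It gives
\[
|\ln u_\pi(\varphi)-\ln u_\pi(\varphi')|\le6\ell\varepsilon=\ln\kappa
\]
for every policy, and hence the same bound for $u_*$. By \eqref{eq:u},
\[
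\Delta_T(\pi,P_\varphi)\le\kappa\,u_\pi(\varphi')-\kappa^{-1}u_*(\varphi')
=\kappa\,\Delta_T(\pi,P_{\varphi'})+(\kappa-\kappa^{-1})\,u_*(\varphi'),
\]
and $u_*(\varphi')\le2c_1$. If $6\ell\varepsilon\le1$, then $\kappa\le e$ and $\kappa-\kappa^{-1}=2\sinh(6\ell\varepsilon)\le15\ell\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:smooth}}

We may assume $\delta>0$. Write $H_vr(\theta)=\E\,r(\theta+\sqrt vZ)$ with $Z\sim\N(0,\I)$.

\paragraph{Testing one policy against another}
Fix a second policy $\pi'$ and put $D(\theta)=R_T(\pi,\theta)-R_T(\pi',\theta)$. Clearly $\int D\,dQ\le\Delta_T(\pi,Q)$. For a measurable $r:\R^d\to[0,1]$, consider the following policy. It takes a measurement $Y$ of variance $v$, then starts $\pi'$ with probability $r(Y)$ and $\pi$ otherwise. Its Bayes regret under $Q$ is at least $R_T^*(Q)$ and at most $2m\rho(v)+R_T(\pi,Q)-\int(H_vr)D\,dQ$. Hence
\begin{equation}\label{eq:test}
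\int(H_vr)\,D\,dQ\le\Delta_T(\pi,Q)+2m\rho(v).
\end{equation}

\paragraph{Expanding the density}
Choose $q\in(0,1)$ with $q^{\beta/2-1}=1/4$. Let $v_k=v_0q^k$, with $v_0\in(0,1]$ to be fixed, and define
\[
\psi_0=f-1,\qquad \psi_{k+1}=\psi_k-H_{v_k}\psi_k .
\]
In this proof $C_1,C_2$ depend only on $d$ and $\beta$. Taylor's theorem gives $\norm{\psi_1}_\infty\le C_1\delta v_0$. For $w\le v$, the operator $(\mathrm{Id}-H_v)(\mathrm{Id}-H_w)$ annihilates quadratic polynomials. It is convolution with a signed sum of four centered Gaussian laws with variances between $0$ and $2v$. Subtracting the second-order Taylor polynomial of $\psi_0$ at the point of evaluation therefore gives
\[
\norm{(\mathrm{Id}-H_v)(\mathrm{Id}-H_w)\psi_0}_\infty\le C_1\delta v^{\beta/2}.
\]
The operators $\mathrm{Id}-H_{v_j}$ commute and have norm at most $2$ on bounded functions. So $\norm{\psi_k}_\infty\le C_1\delta\,2^{k-2}v_{k-2}^{\beta/2}$ for $k\ge2$. By the choice of $q$,
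\begin{equation}\label{eq:psi}
\norm{\psi_k}_\infty\le C_2\,\delta\,2^{-k}v_k\qquad(k\ge1).
\end{equation}
Take $v_0=\min\{1,f_0/(C_2\delta)\}$, so that $\sum_{k\ge1}\norm{\psi_k}_\infty\le f_0$. Telescoping gives the uniformly convergent expansion
\[
f=a+\sum_{k\ge0}H_{v_k}(\psi_k-\inf\psi_k),\qquad
a=1+\sum_{k\ge0}\inf\psi_k=f_0+\sum_{k\ge1}\inf\psi_k\ge0 .
\]

\paragraph{Summing the tests}
The function $\psi_k-\inf\psi_k$ takes values in $[0,\sup\psi_k-\inf\psi_k]$. Rescaling and applying \eqref{eq:test} to each term gives
\[
R_T(\pi,P)-R_T(\pi',P)=\int fD\,dQ
\le\Bigl(1+\sum_{k\ge0}\sup\psi_k\Bigr)\Delta_T(\pi,Q)+4m\sum_{k\ge0}\norm{\psi_k}_\infty\,\rho(v_k).
\]
By \eqref{eq:psi}, the first sum is at most $(1+C_2)\delta$. Since $v\rho(v)\le\rho(1)$ for $v\le1$, the second is at most $\delta\rho(1)(1/v_0+C_2)$. Taking the supremum over $\pi'$ completes the proof. \qed

\section{PRIOR ESTIMATION ERROR}\label{app:est}

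We prove Lemma~\ref{lem:ident}. Fix $\varphi=(\mu,\bS)\in\Phi'$. Taking one measurement of variance $v=T^{-2/3}$ and then acting greedily on it shows that $R_T^*(P_\varphi)\le2m\rho(v)+2T\sqrt{dv}$. By the hypothesis on $\pi$,
\begin{equation}\label{eq:sublinear}
R_T(\pi,P_\varphi)\le CT^{2/3}.
\end{equation}

\subsection{An Uncertain Learner Pays Regret or Gains Information}

Let $\N(\mu_t,\bS_t)$ be the posterior after $t$ rounds, where $\bS_t=(\bS^{-1}+\V_t)^{-1}$. The sequence $y_t=\norm{\bS_t}_{\rm op}$ is nonincreasing and at most $m^2$. Let $\E_t$ be expectation given the first $t$ rounds, and put
\[
\Gamma_t=\E_t\bigl[\text{regret in round }t+1\bigr]+\E_t\bigl[\tr\bS_t-\tr\bS_{t+1}\bigr]\ge0 .
\]
Fix $\eta\in(0,1]$ and $K\ge1$. We claim that there is $j=j(\eta,K,m,\la)>0$ such that
\begin{equation}\label{eq:progress}
y_t\ge\eta\ \text{ and }\ \norm{\mu_t}\le K\quad\Longrightarrow\quad\Gamma_t\ge j .
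\end{equation}
Moreover, for invariant action laws, $1/j$ is polynomial in $1/\eta,K,m,1/\la$.

The function $h(\theta)=\E\max_{A\in\A_1}A^\top\theta$ is convex, positively homogeneous and $1$-Lipschitz. Let $U$ be a unit top eigenvector of $\bS_t$, and set
\[
\bar A=\E_tA_{t+1},\qquad J(x)=h(\mu_t+xU)+h(\mu_t-xU)-2h(\mu_t).
\]
By convexity, $J$ is nonnegative and nondecreasing on $x\ge0$. The expected regret of the round is $\E_th(\theta)-\bar A^\top\mu_t$. The decrease of the trace is $\norm{\bS_tA_{t+1}}^2/(1+A_{t+1}^\top\bS_tA_{t+1})$. Using $\bS_t\succeq\eta UU^\top$ and Jensen's inequality, we get, with $Z\sim\N(0,1)$,
\[
\Gamma_t\ge
\underbrace{\tfrac12\E_ZJ(\sqrt\eta|Z|)}_{\text{Term A}}
+\underbrace{h(\mu_t)-\bar A^\top\mu_t}_{\text{Term B}}
+\underbrace{\frac{\eta^2\,\E_t(A_{t+1}^\top U)^2}{1+m^2}}_{\text{Term C}} .
\]
All three terms are nonnegative. Let $w=h(U)+h(-U)$, the mean width of the action set in direction $U$.

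\paragraph{Small width}
Suppose $w\le\la/8$. Let $A'$ be the exploratory choice from $\A_{t+1}$. The quantity $|(A'-A_{t+1})^\top U|$ is bounded by the width of $\A_{t+1}$, which is at most $2$ and has mean $w$. So
\[
\la\le\E_t(A'^\top U)^2\le2\E_t(A_{t+1}^\top U)^2+4w .
\]
Thus $\E_t(A_{t+1}^\top U)^2\ge\la/4$, which bounds Term C from below.

\paragraph{Large width}
Suppose $w>\la/8$. The Lipschitz property gives $J(x)\ge xw-4K$. Hence Term A is at least $\frac12\E(\sqrt\eta|Z|\la/8-4K)_+>0$. This proves \eqref{eq:progress}.

\paragraph{Large width, invariant law}
Here $h=h_0\norm\cdot$ with $h_0=w/2\in(\la/16,1]$. Since $\mathbb P(|Z|\ge1)>1/4$, Term A is at least $J(\sqrt\eta)/8$. If $\norm{\mu_t}\le\sqrt\eta/2$, the triangle inequality gives $J(\sqrt\eta)\ge h_0\sqrt\eta$. Otherwise put $E=\mu_t/\norm{\mu_t}$, and let $U_\perp$ be the component of $U$ orthogonal to $E$. There are three cases.
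\begin{itemize}
\item Suppose $\norm{U_\perp}\ge h_0/8$. Apply $\norm X-E^\top X\ge\norm{X_\perp}^2/(2\norm X)$ to $X=\mu_t\pm\sqrt\eta U$ and add. This gives $J(\sqrt\eta)\ge h_0\eta\norm{U_\perp}^2/(2K)\ge h_0^3\eta/(128K)$.
\item Suppose $\bar A^\top E\le h_0/2$. Then Term B is at least $h_0\sqrt\eta/4$.
\item In the remaining case $|U^\top E|\ge3/4$, so $|\bar A^\top U|\ge3h_0/8-h_0/8=h_0/4$. Then Term C is at least $\eta^2h_0^2/(16(1+m^2))$.
\end{itemize}
All these bounds are polynomial, as claimed.

\subsection{The Posterior Concentrates}

By \eqref{eq:sublinear} and telescoping, $\sum_{t<T}\E\Gamma_t\le CT^{2/3}$. Also $\E\norm{\mu_t}^2\le m^2$. Since $y_t$ is nonincreasing, \eqref{eq:progress} gives
\[
T\,\mathbb P(y_T\ge\eta)\le\sum_{t<T}\Bigl(\mathbb P(\norm{\mu_t}>K)+\frac{\E\Gamma_t}{j}\Bigr)\le\frac{Tm^2}{K^2}+\frac{CT^{2/3}}{j}.
\]
Take $K=\max\{1,m^2/\sqrt\eta\}$ and use $\E y_T\le\eta+m^2\,\mathbb P(y_T\ge\eta)$. We obtain
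\begin{equation}\label{eq:y}
\E y_T\le3\eta\qquad\text{for }T\ge T_1:=\bigl\lceil(C/(j\eta))^3\bigr\rceil .
\end{equation}

\subsection{Moment Matching Is Stable}

The posterior formula gives $\sum_tA_tx_t=(\bS^{-1}+\V_T)\mu_T-\bS^{-1}\mu$. Therefore
\[
\hat\theta-\mu_T=(\I/\lambda+\V_T)^{-1}\bigl(\bS^{-1}(\mu_T-\mu)-\mu_T/\lambda\bigr).
\]
Since $\bS^{-1}\preceq\I/\lambda$, it follows that
\begin{equation}\label{eq:ridge}
\norm{\hat\theta-\mu_T}\le y_T\,(2\norm{\mu_T}+m)/\lambda .
\end{equation}
In particular $\norm{\hat\theta}\le C(1+\norm{\mu_T})$. As $\mu_T=\E_T\theta$, Jensen's inequality shows that $\norm{\hat\theta}$ has sub-Gaussian norm at most $C$. This holds for every policy and every prior in $\Phi$. By Lemma~\ref{lem:deriv}(i), $F_\pi$ is then continuous, so the minimizer in Algorithm~\ref{alg:mbo} exists.

We have $\E\norm{\theta-\mu_T}^2\le d\,\E y_T$. Together with \eqref{eq:y} and \eqref{eq:ridge}, this gives $\E\norm{\hat\theta-\theta}\le C\sqrt\eta$. Let $M=1+\norm\theta+\norm{\hat\theta}$. Then $\norm{S(\hat\theta)-S(\theta)}\le M\norm{\hat\theta-\theta}$, and the Cauchy--Schwarz inequality yields
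\begin{equation}\label{eq:bias}
\E\norm{S(\hat\theta)-S(\theta)}^2\le\E\bigl[\norm{\hat\theta-\theta}^{1/2}M^{7/2}\bigr]\le C\eta^{1/4}.
\end{equation}

Let $F_0(\varphi)=\E_{P_\varphi}S(\theta)=(\mu,\bS+\mu\mu^\top)$. Because $\norm\mu\le m$ on $\Phi$, there is a polynomial constant $C_0$ with
\begin{equation}\label{eq:F0}
\norm{\varphi-\varphi'}\le C_0\norm{F_0(\varphi)-F_0(\varphi')}\qquad(\varphi,\varphi'\in\Phi).
\end{equation}
Choose $\eta$ so that the right side of \eqref{eq:bias} is at most $(2C_0)^{-2}$. This fixes $T_1$, and $1/\eta$ is polynomial in the parameters.

The function $g(\theta)=\E_\pi[S(\hat\theta)-S(\theta)\mid\theta]$ does not depend on the prior. Its $L^2(P_\varphi)$ norm is at most $1/(2C_0)$ for every $\varphi\in\Phi'$, and $F_\pi(\varphi)-F_0(\varphi)=\int g\,dP_\varphi$. By Lemma~\ref{lem:deriv}(i) and the convexity of $\Phi'$, the map $F_\pi-F_0$ is $1/(2C_0)$-Lipschitz on $\Phi'$. With \eqref{eq:F0}, we conclude that $\norm{\varphi-\varphi'}\le2C_0\norm{F_\pi(\varphi)-F_\pi(\varphi')}$ on $\Phi'$. \qed

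\section{META ALGORITHM REGRET}\label{app:meta}

The policy used in an instance is determined by the earlier instances. So $\Reg_{N,T}(\varphi)$ is the expected sum of the relative regrets of the policies used.

\subsection{Long Horizons}\label{app:long}

Let $T\ge T_1$. By Theorems~\ref{thm:universal} and~\ref{thm:gauss}, every $\varphi'\in\Phi_k$ satisfies
\begin{equation}\label{eq:epoch}
\Delta_T(\pi_k,P_{\varphi'})\le30c\min\{\ell r_k,1/6\}+3/N\le5c+3 .
\end{equation}
Hence Lemma~\ref{lem:ident} applies to $\pi_k$ on the convex set $\Phi_k$.

Let $\varphi$ be the true parameter. Given the past, the statistics $S(\hat\theta)$ in epoch $k$ are i.i.d. By the bound following \eqref{eq:ridge}, their coordinates have sub-exponential norm at most $C$. Bernstein's inequality and a union bound show that, with probability at least $1-1/(NT)$, every completed epoch satisfies
\[
\norm{\bar S_k-F_{\pi_k}(\varphi)}\le CL2^{-k/2}.
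\]
Call this the good event. Its complement contributes at most $2mTN/(NT)=2m$.

On the good event, $\varphi\in\Phi_k$ for all $k$. This is clear for $k=0$. If $\varphi\in\Phi_k$, then Lemma~\ref{lem:ident} and the definition of $\varphi_{k+1}$ give
\[
\norm{\varphi_{k+1}-\varphi}\le2C_0\norm{F_{\pi_k}(\varphi_{k+1})-F_{\pi_k}(\varphi)}\le4C_0\norm{\bar S_k-F_{\pi_k}(\varphi)}\le r_{k+1}
\]
for a suitable polynomial constant $C_r$. Summing \eqref{eq:epoch} over the epochs,
\[
\Reg_{N,T}(\varphi)\le C+\sum_{1\le k\le\log_2N}2^k\cdot30c\,\ell r_k\le CL^2\sqrt N .
\]

\subsection{Short Horizons}\label{app:short}

Let $T<T_1$. Write $\mathrm{Val}(\pi,\varphi)$ for the expected total reward of $\pi$ under $P_\varphi$. Given $\theta$, the expected total reward is at most $T\norm\theta$ in absolute value. By Lemma~\ref{lem:deriv}(i), $\mathrm{Val}(\pi,\cdot)$ is $mT$-Lipschitz on $\Phi$, and
\begin{equation}\label{eq:linear}
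\bigl|\mathrm{Val}(\pi,\varphi)-\mathrm{Val}(\pi,\hat\varphi)-\langle\nabla\mathrm{Val}(\pi,\hat\varphi),\varphi-\hat\varphi\rangle\bigr|\le6mT\norm{\varphi-\hat\varphi}^2 .
\end{equation}

MBO first chooses $\hat\varphi$. If $T=1$, the value is linear in $\mu$ and the left side of \eqref{eq:linear} vanishes, so any $\hat\varphi\in\Phi$ will do. If $T\ge2$, it plays two exploratory rounds in each of the first $\lceil\sqrt N\rceil$ instances and acts arbitrarily in their other rounds. These instances cost at most $CT\sqrt N$.

Let $X_i=(\E[AA^\top])^{-1}A_ix_i$ for $i=1,2$, where $A$ is an exploratory action. Given $\theta$, these vectors are independent with mean $\theta$. So $(X_1,X_1X_2^\top)$ is unbiased for $F_0(\varphi)$, and its second moment is at most $C$. Let $\hat\varphi\in\Phi$ minimize the distance from $F_0(\hat\varphi)$ to the average of these pairs. By \eqref{eq:F0}, $\E\norm{\hat\varphi-\varphi}^2\le C/\sqrt N$.

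Next take a $1/(NT)$-net of $\Phi$ with at most $e^{CL}$ points, and a $1/N$-optimal policy for each point. By the Lipschitz bound, one of these policies is $C/N$-optimal for $\varphi$. In the remaining instances, MBO runs the algorithm of Lemma~\ref{lem:lsw} with these policies as arms. The features of $\pi$ are $(\mathrm{Val}(\pi,\hat\varphi),\nabla\mathrm{Val}(\pi,\hat\varphi))$. The reward is the total reward of the instance, divided by $CT$ to meet the scale conditions of that lemma. Conditioning on $\hat\varphi$ and using \eqref{eq:linear}, we get
\[
\Reg_{N,T}(\varphi)\le CT\bigl(L\sqrt N+NL\,\E\norm{\hat\varphi-\varphi}^2\bigr)\le CT_1L\sqrt N ,
\]
where the term involving $\hat\varphi$ is absent for $T=1$. Together with Appendix~\ref{app:long}, this proves the first bound of Theorem~\ref{thm:meta}.

\subsection{Averaging over the Prior}

Let $\Phi^+$ be defined like $\Phi$, with $(\lambda/2,2m)$ in place of $(\lambda,m)$. It contains the $1/C$-neighborhood of $\Phi$. Define $u_\pi$ and $u_*$ on $\Phi^+$ as in Appendix~\ref{app:gauss}, using these new parameters. By Lemma~\ref{lem:deriv}(ii), in every unit direction $|(\ln u_\pi)'|\le C\ell$ and $(\ln u_\pi)''\le u_\pi''/u_\pi\le C\ell^2$. So for a suitable constant $C_3$, the functions
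\[
\Psi_\pi(\varphi)=C_3\ell^2\norm\varphi^2-\ln u_\pi(\varphi),\qquad\Psi=\sup_\pi\Psi_\pi
\]
are convex and $C\ell^2$-Lipschitz on $\Phi^+$. Note that $\Psi-\Psi_\pi=\ln(u_\pi/u_*)$.

Let $e_1,\dots,e_D$ be an orthonormal basis of the parameter space, and put $z_k=2\sqrt D\,r_k$. Call epoch $k$ \emph{late} if $r_k\le1/(6\ell)$ and the $z_k$-neighborhood of $\Phi$ lies in the interior of $\Phi^+$. The other epochs contain at most $CL^4$ instances. On the good event they cost at most $CL^4$, by \eqref{eq:epoch}.

Consider a late epoch on the good event, and write $\pi=\pi_k$. Then
\begin{align*}
\Delta_T(\pi,P_\varphi)
&\underset{(a)}{\le}C\bigl(\Psi(\varphi)-\Psi_\pi(\varphi)\bigr)\\
&\underset{(b)}{\le}C\bigl(\Psi(\varphi)-2\Psi_\pi(\varphi_k)+\Psi(2\varphi_k-\varphi)\bigr)\\
&\underset{(c)}{\le}C\bigl(\Psi(\varphi)-2\Psi(\varphi_k)+\Psi(2\varphi_k-\varphi)\bigr)+C/N .
\end{align*}
Here $(a)$ uses $u_\pi-u_*\le u_\pi\ln(u_\pi/u_*)$ and the bound $u_\pi(\varphi)\le C$, which follows from \eqref{eq:u} and \eqref{eq:epoch}. Step $(b)$ uses the convexity of $\Psi_\pi$ and $\Psi_\pi\le\Psi$. Step $(c)$ uses that $\pi$ is $1/N$-optimal at $\varphi_k$.

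Take a subgradient $p$ of $\Psi$ at $\varphi$, and let $B(x)=\Psi(\varphi+x)-\Psi(\varphi)-\langle p,x\rangle$. This function is convex and nonnegative. For $x=\varphi_k-\varphi$, the last bracket above equals $B(2x)-2B(x)\le B(2x)$. The point $2x$ lies in the convex hull of the points $\pm z_ke_i$. Hence
\[
B(2x)\le\sum_{i=1}^D\bigl(\Psi(\varphi+z_ke_i)+\Psi(\varphi-z_ke_i)-2\Psi(\varphi)\bigr),
\]
and the right side does not depend on the data.

For a $\Lambda$-Lipschitz function $f$ of one variable,
\[
\int_a^{a'}\bigl(f(s+z)+f(s-z)-2f(s)\bigr)ds
=\Bigl(\int_{a'}^{a'+z}-\int_a^{a+z}\Bigr)\bigl(f(s)-f(s-z)\bigr)ds\le2\Lambda z^2 .
\]
Apply this on the chords of $\Phi$ parallel to $e_i$. The second differences of $\Psi$ are nonnegative, and the density of $\varphi$ is bounded. So the average cost of epoch $k$ on the good event is at most $C'2^k(\ell^2r_k^2+1/N)\le C'L^4$. There are $O(L)$ epochs, which proves the second bound of Theorem~\ref{thm:meta}. \qed

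\subsection{Proof of Corollary~\ref{cor:forced}}

Take uniform sampling as the exploratory rule. The proofs of Lemma~\ref{lem:value} and of Theorems~\ref{thm:universal} and~\ref{thm:gauss} build policies only by prepending exploratory rounds and by randomizing. Both operations preserve $\Pi_\tau$. These results therefore hold with all policies and all infima restricted to $\Pi_\tau$.

We use Lemma~1 of \citet{peleg}, whose estimators depend only on the first $\tau$ rounds of each instance. For $n>10d+4\ln(16dT)$, with probability at least $1-8/(dnT)$, the mean estimate before instance $n$ has Euclidean error $\tilde O(\sqrt{d/n})$, and the covariance estimate has operator norm error $\tilde O(\sqrt{d/n})$. Both radii are explicit. After projection onto $\Phi$, the error is at most a known $\varepsilon_n=\tilde O(d/\sqrt n)$.

Use the policy of Theorem~\ref{thm:universal} for the first $\tilde O(d^2)$ instances, after which $\varepsilon_n\le1/(6\ell)$. From then on, use a policy that is $1/N$-optimal in $\Pi_\tau$ for the estimate. By Theorem~\ref{thm:gauss}, the total relative regret is at most
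\[
\tilde O(cd^2)+\sum_{n\le N}\Bigl(30c_1\ell\varepsilon_n+\frac3N+2mT\cdot\frac{8}{dnT}\Bigr)=\tilde O(cd^2+c_1d\sqrt N).
\]
This is the claimed bound. \qed

\section{LOWER BOUNDS}

Both proofs use the following observation. Fix the prior, and suppose that a policy on the unit ball wants to play $rU$, with $\norm U=1$ and $0\le r\le1$. We can instead play $sU$, where $s\in\{-1,1\}$ is the sign of the posterior mean of $U^\top\theta$. On receiving $x$, we pass $rsx+\sqrt{1-r^2}\,\xi'$ to the policy, with fresh $\xi'\sim\N(0,1)$. Given $\theta$, this has law $\N(rU^\top\theta,1)$, so the policy's later behavior is unchanged. The expected reward of the round does not decrease.

\subsection{Proof of Proposition~\ref{prop:lower1}}

Applying the observation in every round extends Lemma~\ref{lem:rt} from the sphere to the ball. The hypotheses imply $\lambda<1/d$. Let $\zeta\sim\N(0,(1/d-\lambda)\I)$ and $\theta\sim\N_\zeta$, so that $\theta\sim\N(0,\I/d)$. Let $P_U$ be the law of $\theta$ given $\zeta/\norm\zeta=U$. By symmetry, $\norm\theta$ has the same law under every $P_U$, and hence $P_U\in\cP(\lambda,1)$. Always playing $U$ shows that
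\[
R_T^*(P_U)\le T(\E\norm\theta-\E\norm\zeta)=T\bigl(1-\sqrt{1-\lambda d}\bigr)\E\norm\theta\le T\lambda d .
\]
Every policy therefore has $\E_U\Delta_T(\pi,P_U)\ge0.006\,d\sqrt T-T\lambda d\ge0.003\,d\sqrt T$. \qed

\subsection{Proof of Proposition~\ref{prop:lower2}}

Let $a^2=2\lambda/(dN)$, and let $e_1,\dots,e_d$ be the standard basis. The $2d$ priors $\N(\pm ae_i,2\lambda\I)$ have parameters in $\Phi$. Let $A=rU$ be the learner's first action in instance $n$, with $U=e_1$ if $r=0$. Applying the observation to this round shows that, under prior mean $\mu$, the expected relative regret of the instance is at least $\E[|U^\top\mu|-A^\top\mu]$.

The pair $(U,A)$ is a function of the earlier parameters $\theta_1,\dots,\theta_{n-1}$ and of independent randomness whose law does not depend on the prior. Let $\E_0$ be expectation under the prior $\N(0,2\lambda\I)$, and put $X=\sum_{j<n}\theta_j$. For each of the $2d$ priors, the likelihood ratio of the earlier parameters with respect to this prior is at least
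\[
W=\exp\bigl(-a\norm X/(2\lambda)-1/2\bigr).
\]
Since $\E_0\norm X\le\sqrt{2\lambda dN}$, Jensen's inequality gives $\E_0W\ge e^{-3/2}$. The quantity $|U^\top\mu|-A^\top\mu$ is nonnegative. So its expectation, averaged over the $2d$ priors, is at least
\[
\frac1{2d}\sum_{i=1}^d\sum_{s=\pm1}\E_0\bigl[W\,(a|U^\top e_i|-sa\,A^\top e_i)\bigr]=\frac ad\,\E_0\bigl[W\norm U_1\bigr]\ge\frac{a}{d}\,e^{-3/2}.
\]
Summing over the $N$ instances gives $e^{-3/2}\sqrt{2\lambda N}/d^{3/2}\ge\sqrt{\lambda N}/(4d^{3/2})$. \qed

\section{AUXILIARY LEMMAS}

\begin{lemma}[Derivatives of Gaussian averages]\label{lem:deriv}
Let $p_s$ be the density of $\N(\mu+s\dot\mu,\bS+s\dot\bS)$, for $s$ in an interval on which the covariance is at least $\lambda\I$, and let $\varepsilon=\norm{(\dot\mu,\dot\bS)}$. Write $\norm g_2$ for the $L^2(p_s)$ norm of a function $g$, assumed bounded in $s$, and let $u(s)=\int g\,p_s$.
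\begin{enumerate}
\item[(i)] We have $|u'|\le\varepsilon\norm g_2$ and $|u''|\le12\varepsilon^2\norm g_2$. The function $g$ may be vector valued.
\item[(ii)] If $g\ge0$ and $\norm g_2\le3Tu$, then $|u'|\le6\ell\varepsilon u$ and $|u''|\le131\,\ell^2\varepsilon^2u$.
\end{enumerate}
\end{lemma}

\begin{proof}
By shifting the parameter, it suffices to consider $s=0$. Put
\[
Z=\bS^{-1/2}(\theta-\mu),\qquad a=\bS^{-1/2}\dot\mu,\qquad\bB=\bS^{-1/2}\dot\bS\bS^{-1/2},
\]
so that $\norm a^2+\norm\bB_F^2\le\varepsilon^2$. Direct differentiation gives
\[
(\ln p)'=a^\top Z+\tfrac12(Z^\top\bB Z-\tr\bB),\qquad
(\ln p)''=\tfrac12\norm\bB_F^2-\norm{a+\bB Z}^2 .
\]
By Gaussian hypercontractivity \citep[Theorem~5.10]{janson}, a polynomial $f$ of degree $k$ satisfies $\norm f_q\le(q-1)^{k/2}\norm f_2$ for $q\ge2$. The polynomial $p'/p=(\ln p)'$ has degree at most $2$ and squared $L^2$ norm $\norm a^2+\frac12\norm\bB_F^2\le\varepsilon^2$. The polynomial $p''/p=((\ln p)')^2+(\ln p)''$ has degree at most $4$ and $L^2$ norm at most $(9+\frac12+\sqrt3)\varepsilon^2\le12\varepsilon^2$.

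For small $s$, the ratio $p_s/p_0$ and its first two derivatives are dominated by a function in $L^2(p_0)$. We may therefore differentiate under the integral, and (i) follows from the Cauchy--Schwarz inequality.

For (ii), take $q=2\ell\ge2$, with conjugate exponent $q'$. By interpolation,
\[
\norm g_{q'}\le\norm g_1^{1-2/q}\norm g_2^{2/q}\le(3T)^{1/\ell}u=eu .
\]
H\"older's inequality and hypercontractivity now give $|u'|\le eu\cdot2\ell\varepsilon$ and $|u''|\le eu\cdot(2\ell)^2\cdot12\varepsilon^2$.
\end{proof}

\begin{lemma}[Matrix Chernoff; {\citealp[Theorem~5.1.1]{tropp}}]\label{lem:chernoff}
Let $A_1,\dots,A_k$ be i.i.d.\ in the unit ball of $\R^d$, with $\E[A_1A_1^\top]\succeq\la\I$. Then $\sum_iA_iA_i^\top\succeq(k\la/2)\I$ with probability at least $1-d\,e^{-k\la/8}$.
\end{lemma}

\begin{lemma}[Misspecified linear bandits; {\citealp[Proposition~5.1]{lsw}}]\label{lem:lsw}
Consider a stochastic bandit with $k$ arms, known features in $\R^D$, $1$-sub-Gaussian noise, and mean rewards that differ by at most $1$. Suppose the means are uniformly within $\epsilon$ of a linear function of the features. Phased elimination, which does not need to know $\epsilon$, has expected regret $O\bigl(\sqrt{Dn\log(nk)}+\epsilon n\sqrt D\log n\bigr)$ over $n$ rounds.
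\end{lemma}

\begin{lemma}[{\citealp[Theorem~2.1]{rt}}]\label{lem:rt}
Let the action set be the unit sphere in $\R^d$, with $d\ge2$, and let the prior be $\N(0,\I/d)$. For $T\ge d^2$, every policy has Bayes regret at least $0.006\,d\sqrt T$.
\end{lemma}

\end{document}
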